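# Policy Finetuning with Minimax Regret: When Offline and Online Learning Must Be Combined

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy finetuning, a learner interacts with a Markov decision process (MDP) and knows a reference policy $\mu$ that covers a deterministic optimal policy with concentrability $C$. Xie et al. (2021) showed that, for sample complexity, nothing beats the better of two baselines: learning offline from the data of $\mu$, or ignoring $\mu$. We ask whether this remains true when the learner is judged by its regret over $K$ episodes, and show that it does not.

For $S$ states, $A$ actions and horizon $H$, we first give a polynomial-time hybrid algorithm with expected regret $O(\sqrt{H^3SCK}\log(HSK))$ for all $K$, with no dependence on $A$. For $4\le C\le A$ this rate is minimax optimal up to the logarithm, whereas the two baselines scale as $K^{2/3}$ and $\sqrt{AK}$. We then determine, up to logarithms, the price of not knowing $C$. Finally, we obtain the same rate against all covered *randomized* policies. In that setting the hybrid algorithm beats both baselines even in sample complexity.

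## 1 Introduction

Reinforcement learning (RL) often starts from an existing policy. Xie et al. [16] formalized this as *policy finetuning*: the learner may play any policy, and it knows a reference policy $\mu$ whose visitation distribution is at least $1/C$ times that of a deterministic optimal policy. For $C\ge2$ and small $\varepsilon$, they proved that finding an $\varepsilon$-optimal policy takes $\widetilde\Theta(H^3S\min\{C,A\}/\varepsilon^2)$ episodes. This rate is attained either by *offline reduction*, which runs $\mu$ and learns from the resulting data, or by an online algorithm that ignores $\mu$.

Sample complexity does not count the reward lost during learning. This favors offline reduction, because a policy can cover $\pi_\star$ well and still lose $\Omega(H)$ per episode. Online algorithms control that loss, but they pay for all $A$ actions. We therefore ask:

> *Can a reference policy replace $A$ by $C$ in the regret, as it does in the sample complexity?*

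In a bandit the answer is immediate, since at most $C$ actions have $\mu(a)\ge1/C$. In an MDP the assumption gives no such short list. At a state that $\mu$ reaches with probability $1/2$ and $\pi_\star$ with probability $p$, the optimal action may have probability only $2p/C$ under $\mu$. States with $p\gg K^{-1/2}$ cannot be ignored, so about $\sqrt K$ actions per state remain candidates. With that many actions, even the lower-order terms of standard regret bounds matter.

We answer the question affirmatively. Our contributions are as follows.

- We design Toll-VI, which runs optimistic value iteration while charging each action a toll that is inversely proportional to its visitation under $\mu$. Its regret is $O(\sqrt{H^3SCK}\log(HSK))$, with no burn-in (Section 3).
- We show that this rate is optimal and that neither baseline attains it. We also show that regret $R$ on problems with concentrability $2$ forces regret $\widetilde\Omega(\min\{HK,H^3SCK/R\})$ at concentrability $C\le A$. Toll-VI attains this whole trade-off (Section 4).
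- We remove the requirement that the covered policy be deterministic, at the cost of one more logarithm. Without that requirement, both baselines need a number of episodes polynomial in $A$, while $\widetilde O(H^3SC/\varepsilon^2)$ episodes still suffice (Section 5).

### 1.1 Related work

**Online and offline RL.** The minimax online regret is $\widetilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$. Azar et al. [1] attained it for large $K$, and Zhang et al. [17] for all $K$. We use the monotone variance bonus of [18], and the doubling batches and union bound over update histories of [17]. Offline RL under single-policy concentrability is studied in [8, 16, 5]. Fixing sample sizes from a separate batch is an idea from [5].

**Hybrid RL.** Combining an offline dataset with interaction can improve sample complexity under partial coverage [13, 6]. Regret bounds with offline data appear in [11, 12, 3], and shifted dynamics are treated in [15]. In tabular MDPs the bounds of [11, 12, 3] retain a dimension term, or need coverage of policies other than $\pi_\star$. For example, the bound of [3] is $\widetilde O(\sqrt{H^4SAK})$ times a factor governed by the coverage of *suboptimal* policies. Sentenac et al. [10] interpolate between pessimism and optimism in bandits. We know of no earlier $\sqrt K$ bound that is free of $A$ under single-policy concentrability alone.

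**Bandits with favored arms.** The closest antecedents of our toll are the prior-dependent penalties of Rosin [9] and Lattimore [4]. The latter also proves the bandit analogue of our trade-off. Subsampling actions is standard for bandits with many optimal arms [19, 2]. In an MDP the penalties depend on unknown visitation probabilities, and subsampling changes those probabilities.

## 2 Preliminaries

**Markov decision processes.** An MDP $M$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Its transitions $\mathbb P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$ are unknown. Policies are Markov and may be randomized. We write $V^\pi$ for the expected return of $\pi$, and $d_h^\pi(s)$ and $d_h^\pi(s,a)$ for its visitation probabilities at step $h$.

**Miscellaneous.** We take $K\ge2$ and set $\iota=3\log(2HSK)$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Tildes hide polylogarithmic factors, and $z_+=\max\{z,0\}$.

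### 2.1 Regret in policy finetuning

The learner knows $\mu$ and $K$, and adaptively plays policies $\pi_1,\dots,\pi_K$ for one episode each. Its regret against $\pi$ is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{k=1}^K\big(V^\pi-V^{\pi_k}\big).$$
We write $\mathrm{Reg}$ when $\pi$ is optimal. Episodes spent running $\mu$ count toward the regret.

Let $C^\pi=\max_{h,s,a}d_h^\pi(s,a)/d_h^\mu(s,a)$, with $0/0=0$. As in [16], $\mathcal M_C$ is the set of pairs $(M,\mu)$ for which some *deterministic* optimal policy $\pi_\star$ has $C^{\pi_\star}\le C$.

## 3 Sharp regret via optimism with tolls

**Algorithm description.** Toll-VI takes a policy $\nu$, which equals $\mu$ until Section 5. We add an action $\bot$ that draws an action from $\nu$ and plays it. An *arm* is a triple $x=(h,s,a)$, where $a$ may be $\bot$. Its *outcome* is the pair $(r,s')$ of reward and next state.

Let $\nu^+_h(\bot|s)=1/2$ and $\nu^+_h(a|s)=\nu_h(a|s)/2$. Playing $\nu^+$ produces the same trajectory distribution as playing $\nu$. We write $\widehat{\mathbb E}_{x,\ell}$ and $\widehat{\mathrm{Var}}_{x,\ell}$ for the mean and variance under the empirical distribution of a batch $\mathcal D_{x,\ell}$ of outcomes.

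**Algorithm 1 (Toll-VI).** *Input:* a policy $\nu$ and an integer $1\le n\le K/2$. Set $\lambda=1/(12H)$ and $\lambda_\ell=2^{-\ell}\lambda$.

1. *Set the tolls.* Play $\nu$ for $n$ episodes, and let $N_h(s)$ be the state visit counts. For $x=(h,s,a)$, put $\hat n(x)=N_h(s)\nu_h^+(a|s)$. Keep the arms $\mathcal X=\{x:\hat n(x)\ge16\iota\}$, and for these set
$$m(x)=\lceil \hat n(x)/4\rceil,\qquad t(x)=\frac{\iota}{\lambda m(x)}.$$
2. *Collect offline data.* Play $\nu^+$ for $n$ episodes. Let $\mathcal D_{x,0}$ hold the first $m(x)$ outcomes of each $x\in\mathcal X$, and set its level to $\ell(x)=0$. If some arm has too few outcomes, play $\nu$ until the end.
3. *Explore.* In each remaining episode:
   - Set $V_{H+1}=0$. For $h=H,\dots,1$, with $Y=r+V_{h+1}(s')$, compute
   $$Q(x)=\widehat{\mathbb E}_{x,\ell(x)}Y+\tfrac12\lambda_{\ell(x)}\widehat{\mathrm{Var}}_{x,\ell(x)}Y-14\,t(x)$$
   for the arms of $\mathcal X$ at step $h$. Let $V_h(s)$ be $\max_aQ(h,s,a)$ clipped to $[0,H-h+1]$, or $0$ if no arm was kept at $(h,s)$.
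   - Play a maximizing arm wherever $V_h(s)>0$, and play $\nu$ elsewhere.
   - *Record* the steps before the first one with $V_h(s_h)=0$, by appending the outcome of the played arm $x$ to $\mathcal D_{x,\ell(x)+1}$. When that batch reaches size $2^{\ell(x)+1}m(x)$, *promote* $x$ by increasing $\ell(x)$ by one.

Each episode requires one backward pass over the stored samples.

**Theorem 1 (Regret of Toll-VI).** *For every MDP, every input $(\nu,n)$ and every policy $\pi$,*
$$\mathrm{Reg}(\pi)\le c\Big(\iota Hn+\iota^2H^2S+HK\sum_{h,s,a}d_h^\pi(s,a)\min\Big\{1,\frac{\iota}{n\,d_h^\nu(s,a)}\Big\}\Big).\tag{1}$$
*In particular, if $\nu=\mu$ and $(M,\mu)\in\mathcal M_C$, then*
$$\mathrm{Reg}\le c\big(\iota Hn+\iota^2H^2S+\iota H^2SCK/n\big),\tag{2}$$
*and the choice $n=\min\{\lceil\sqrt{HSCK}\rceil,\lfloor K/2\rfloor\}$ gives $\mathrm{Reg}\le c\,\iota\sqrt{H^3SCK}$.*

The proof is in Appendix B.

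**Role of the toll.** The variance bonus shrinks as data accumulate, but the toll stays fixed. This limits the cost of exploring an arm to about $m(x)/H$ times its variance. Since $m(x)$ is proportional to visitation under $\mu$, these costs add up to a total variance along trajectories of $\mu$, whatever the number of actions.

The toll also pays for the dependence between the value estimates and the data. A union bound over all update histories, as in [17], would cost $H$ times the number of arms, which is too large by a factor of $H$. We instead weight each history by its number of promotions. The tolls paid before a promotion cancel its cost in the union bound.

## 4 Lower bounds for policy finetuning

In this section $S\ge5$, $H\ge6$, $A\ge2$ and $\bar C=\min\{C,A\}$. For a given algorithm, $R_C$ denotes the supremum of $\mathrm{Reg}$ over $\mathcal M_C$. An *offline reduction* plays $\mu$ for a predetermined number of episodes, and then plays one policy computed from those data.

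**Theorem 2 (Minimax regret and the two baselines).**

(a) *For $C\ge2$, every algorithm has $R_C\ge c\min\{HK,\sqrt{H^3S\bar CK}\}$.*

(b) *For $C\ge4$, every offline reduction has $R_C\ge c\min\{HK,(H^4S\bar CK^2)^{1/3}\}$.*

(c) *For $C\ge1$, every algorithm that ignores $\mu$ has $R_C\ge c\min\{HK,\sqrt{H^3SAK}\}$.*

For large $K$, part (a) follows from the lower bound of [16], and part (c) is the usual online bound. Appendix C gives a short proof of all three parts.

**Neither baseline is optimal.** For $C>A$, one can use the algorithm of [17, Theorem 1]. For all $K$, it has regret $O(\sqrt{H^3SAK\log^5(SAHK/\delta)})$ with probability $1-\delta$. Together with Theorems 1 and 2(a), this shows that the minimax regret for $C\ge2$ is
$$\widetilde\Theta\Big(\min\Big\{HK,\sqrt{H^3S\min\{C,A\}K}\Big\}\Big).$$
When $4\le C\ll A$ and $K\gg HSC$, both baselines miss this rate by polynomial factors.

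**Unknown concentrability.** The offline algorithms of [16, 5] do not need to know $C$, whereas our best choice of $n$ does. This is unavoidable.

**Theorem 3 (Price of adaptation).** *Suppose $HS\ge40000$. For every algorithm and every $C\ge2$,*
$$R_C\ge\frac{c}{\log^3(HS)}\min\Big\{HK,\frac{H^3S\bar CK}{R_2}\Big\}.$$

Given any algorithm, run Toll-VI with $n$ of order $R_2/H$. By (2), its regret on $\mathcal M_C$ is $\widetilde O(\min\{HK,R_2+H^3SCK/R_2\})$. By Theorem 3 and $R_C\ge R_2$, this is $\widetilde O(R_C)$ simultaneously for all $2\le C\le A$. So every algorithm is matched over this whole range, up to logarithms, by Toll-VI with a single value of $n$.

**Proof intuition.** The hard instances of [16] hide a good action in each of about $HS$ bandit problems. A learner could detect this by solving only a few of them, so those instances do not give Theorem 3. We instead randomize the number of good actions per problem using two priors with matching moments, as in support-size estimation [14]. The priors have different optimal values, but telling them apart takes nearly as many samples as solving all the problems. The proof is in Appendix D.

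## 5 Finetuning against randomized policies

Requiring the covered policy to be deterministic is restrictive when many actions are equally good. The reference may put half its mass on optimal actions while giving each one a tiny probability. Offline reduction then fails.

**Proposition 4.** *Let $A$ be even and $H\ge2$. There is a family of three-state problems, each with a randomized optimal policy $\pi$ satisfying $C^\pi\le2$, with the following property. Every offline reduction that uses at most $\sqrt{A/2}$ episodes has expected suboptimality at least $(H-1)/18$ on some member.*

**Algorithm description.** The learner needs to try some actions repeatedly. Before learning, for every $(h,s)$, we independently draw $a_{h,s,1},\dots,a_{h,s,n}$ from $\mu_h(\cdot|s)$ and set
$$\nu_h(\cdot|s)=(1-\beta)\mu_h(\cdot|s)+\beta\sum_{j=1}^nw_j\,\delta_{a_{h,s,j}},\qquad w_j=\frac{1/j}{\sum_{i\le n}1/i},\qquad\beta=\frac1{4\iota}.\tag{3}$$
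We then run Toll-VI with input $(\nu,n)$.

**Theorem 5 (Randomized comparators).** *For every MDP, every $\mu$ and every policy $\pi$, this algorithm satisfies*
$$\mathrm{Reg}(\pi)\le c\big(\iota Hn+\iota^2H^2S+\iota^3H^2SC^\pi K/n\big).$$
*With $n=\min\{\lceil\iota\sqrt{HSCK}\rceil,\lfloor K/2\rfloor\}$, its regret against every $\pi$ with $C^\pi\le C$ is at most $c\,\iota^2\sqrt{H^3SCK}$.*

Both proofs are in Appendix E. Since $\nu$ departs from $\mu$ with probability $\beta$ at every step, the direct comparison gives only $d_h^\nu\ge(1-\beta)^Hd_h^\mu$. We use a reverse hypercontractive inequality to show that, with high probability, every non-negligible state loses only a constant factor, whatever the horizon.

**Comparison against the baselines.** Suppose some optimal policy, possibly randomized, has $C^\pi\le C$. Returning a uniformly chosen $\pi_k$ gives expected suboptimality $\varepsilon$ after $\widetilde O(H^3SC/\varepsilon^2)$ episodes. Offline reduction needs $\Omega(\sqrt A)$ episodes by Proposition 4, and purely online learning needs $\Omega(H^3SA/\varepsilon^2)$. Thus the rate of [16] survives without determinism, but the baselines no longer attain it.

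## 6 Conclusion & discussions

A reference policy replaces $A$ by $\min\{C,A\}$ in the minimax regret, and attaining this rate requires using $\mu$ together with exploration. Our bounds hold in expectation for a known $K$, and they leave logarithmic gaps. We do not determine the minimax regret for $1<C<2$. It would also be interesting to find an analogue of the toll under function approximation.

## Appendix A. Technical tools

For a binomial variable $N$ with mean $\bar N$, we use three Chernoff bounds:

- $\Pr(N<\bar N/2)\le e^{-\bar N/8}$.
- $\Pr(N\ge y)\le e^{-y/6}$ for $y\ge2\bar N$.
- $\Pr(N\ge y)\le2^{-y}$ for $y\ge6\bar N$.

**Lemma A.1 (Mean–variance concentration).** *Let $g$ take values in an interval of length $2H$, and let $0<\eta\le1/(4H)$. For $N$ independent copies of $g$:*

(i) $\mathbb E\exp\big(\eta N[\widehat{\mathbb E}g+\eta\widehat{\mathrm{Var}}\,g-\mathbb Eg-3\eta\mathrm{Var}\,g]\big)\le1$.

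(ii) *With probability at least $1-e^{-\iota}$, $\ \mathbb Eg\le\widehat{\mathbb E}g+2\eta\widehat{\mathrm{Var}}\,g+2\iota/(\eta N)$.*

*Proof.* Let $u=\eta(g-\mathbb Eg)$, so $|u|\le1/2$. Since $e^z\le1+z+\frac34z^2$ for $z\le1$, we have $e^{u+u^2}\le1+u+3u^2$. Hence $\mathbb Ee^{u+u^2}\le e^{3\eta^2\mathrm{Var}\,g}$. Part (i) follows from independence and $\widehat{\mathrm{Var}}\,g\le\widehat{\mathbb E}(g-\mathbb Eg)^2$.

For (ii), $e^{-u-u^2}\le1-u$ gives $\mathbb Ee^{-u-u^2}\le1$. Let $D=\mathbb Eg-\widehat{\mathbb E}g$. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$D\le\eta(\widehat{\mathrm{Var}}\,g+D^2)+\iota/(\eta N).$$
If $D>0$, then $\eta D^2\le D/2$, and the claim follows by rearranging. ∎

For $X\ge0$ and $q>0$, let $\|X\|_{-q}=(\mathbb EX^{-q})^{-1/q}$, which is $0$ if $\Pr(X=0)>0$. The reverse Minkowski inequality states that $\|X+X'\|_{-q}\ge\|X\|_{-q}+\|X'\|_{-q}$. The next lemma is a reverse hypercontractive inequality of the kind studied in [7]. We prove the form we need.

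**Lemma A.2.** *Let $q,\beta>0$ satisfy $(q+1)\beta\le1/2$, and let $p=1-2\beta$. Every bounded $X\ge0$ satisfies*
$$\|(1-\beta)\mathbb EX+\beta X\|_{-q}\ge(\mathbb EX^p)^{1/p}.$$

*Proof.* We may assume $\mathbb EX=1$. Define
$$F(y)=\frac{1-y^p}{p}+(1-\beta)(y-1)-\frac{(1+\beta(y-1))^{-q}-1}{q}.$$
Then $F(1)=0$ and
$$F'(y)=\big(1-y^{-2\beta}\big)-\beta\big(1-(1+\beta(y-1))^{-q-1}\big).$$
For $y\ge1$, concavity of $z\mapsto z^{2\beta}$ shows that the first bracket is at least $2\beta(1-1/y)\ge\beta\min\{1,y-1\}$. Bernoulli's inequality shows that the second is at most $\min\{1,y-1\}$. Thus $F'(y)\ge0$.

For $0<y<1$, we have $y^{-2\beta}\ge1+2\beta(1-y)$ and
$$(1-\beta(1-y))^{-q-1}\le(1-(1-y)/2)^{-1}\le1+(1-y).$$
Thus $F'(y)\le0$. It follows that $F\ge0$ on $[0,\infty)$. Taking expectations and using convexity of $z\mapsto z^{-q/p}$,
$$\mathbb E(1+\beta(X-1))^{-q}\le1+\tfrac qp(1-\mathbb EX^p)\le(\mathbb EX^p)^{-q/p}.\qquad∎$$

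## Appendix B. Proof of Theorem 1

For $x=(h,s,a)$, put $d(x)=d_h^\nu(s)\nu_h^+(a|s)$. Let $\mathbb E_x$ and $\mathrm{Var}_x$ refer to the true outcome distribution of $x$. Since $\sum_x\hat n(x)=nH$, we have $|\mathcal X|\le HK$. No level exceeds $\bar\ell=\lfloor\log_2K\rfloor$, and $\bar\ell+1\le\min\{K,\iota\}$.

### B.1 Some lemmas

**Lemma B.1 (Counts).** *With probability at least $1-(2HS+HK)e^{-\iota}$, Stage 2 fills all its batches, and*
$$nd(x)/8\le m(x)\le nd(x)\ \text{ for }x\in\mathcal X,\qquad nd(x)<32\iota\ \text{ for }x\notin\mathcal X.\tag{4}$$

*Proof.* Outside an event of probability $2HSe^{-\iota}$, every $(h,s)$ satisfies two bounds. First, $N_h(s)<\max\{2nd_h^\nu(s),8\iota\}$. Second, $N_h(s)\ge nd_h^\nu(s)/2$ whenever $nd_h^\nu(s)\ge8\iota$.

If $nd(x)\ge32\iota$, the second bound gives $x\in\mathcal X$. If $x\in\mathcal X$, then $N_h(s)\ge16\iota$, so the two bounds give $nd(x)/2\le\hat n(x)\le2nd(x)$. This proves (4), and shows that $nd(x)\ge8\iota$ on $\mathcal X$. The Stage 2 count of $x\in\mathcal X$ is therefore at least $nd(x)/2\ge\hat n(x)/4$, except with probability $e^{-\iota}$. Being an integer, it is then at least $m(x)$. ∎

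We compare the algorithm with a value function determined by $M$ and Stage 1 alone. Let $V^\circ_{H+1}=0$. At step $h$, put $Y^\circ=r+V^\circ_{h+1}(s')$ and
$$V_h^\circ(s)=\max\Big\{0,\ \max_{x=(h,s,a)\in\mathcal X}\big[\mathbb E_xY^\circ-22\,t(x)\big]\Big\}\in[0,H-h+1].$$

**Lemma B.2 (Value and total variance).** *Let $\epsilon(x)=H\min\{1,2112\,\iota/(nd(x))\}$. If (4) holds, then:*

(a) *every policy $\pi$ satisfies $V^\pi-V_1^\circ(s_1)\le\sum_{h,s,a}d_h^\pi(s,a)\,\epsilon(h,s,a)$;*

(b) $\sum_{x\in\mathcal X}m(x)\mathrm{Var}_xY^\circ\le c(nH^2+\iota H^3S)$.

*Proof.* Every arm $x=(h,s,a)$ satisfies
$$V_h^\circ(s)\ge\mathbb E_xY^\circ-\epsilon(x).\tag{5}$$
This is trivial if $\epsilon(x)=H$. Otherwise (4) gives $x\in\mathcal X$ and $22t(x)\le\epsilon(x)$. Summing (5) along trajectories of $\pi$ proves (a).

For (b), let $W_h(s)=\mathbb E_{(h,s,\bot)}V^\circ_{h+1}(s')$ and $g_h=V_h^\circ-W_h$. Rewards are nonnegative, so (5) gives $g_h(s)\ge-\epsilon(h,s,\bot)$. Also $\mathbb E_\nu\sum_hg_h(s_h)=V_1^\circ(s_1)\le H$. Therefore
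$$\mathbb E_\nu\sum_hg_h(s_h)_+\le H+\sum_{h,s}d_h^\nu(s)\epsilon(h,s,\bot)\le H+c\,\iota H^2S/n.$$
Shifting the index in the sum of second moments gives
$$\mathbb E_\nu\sum_h\mathrm{Var}_{(h,s_h,\bot)}V^\circ_{h+1}\le\mathbb E_\nu\sum_h\big[V_h^\circ(s_h)^2-W_h(s_h)^2\big]\le2H\,\mathbb E_\nu\sum_hg_h(s_h)_+.$$
By the law of total variance,
$$\sum_a\nu_h^+(a|s)\mathrm{Var}_{(h,s,a)}Y^\circ\le\mathrm{Var}_{(h,s,\bot)}Y^\circ\le2+2\mathrm{Var}_{(h,s,\bot)}V^\circ_{h+1}.$$
Combining these three displays with $m(x)\le nd(x)$ proves (b). ∎

Now condition on Stage 1. Generate every batch $\mathcal D_{x,\ell}$ in advance, as $2^\ell m(x)$ independent outcomes, and reveal its entries when the algorithm stores them. Outcomes that are not stored use fresh randomness. This leaves the law of the run unchanged, because the decision to store an outcome does not depend on that outcome.

Apply Lemma A.1(ii) with $\eta=\lambda_\ell/4$, and Lemma A.1(i) with $\eta=\lambda_\ell$ and Markov's inequality. With probability at least $1-2HK^2e^{-\iota}$, all $x\in\mathcal X$ and $\ell\le\bar\ell$ satisfy
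$$\mathbb E_xY^\circ\le\widehat{\mathbb E}_{x,\ell}Y^\circ+\tfrac12\lambda_\ell\widehat{\mathrm{Var}}_{x,\ell}Y^\circ+8t(x),\tag{6}$$
$$\widehat{\mathbb E}_{x,\ell}Y^\circ+\lambda_\ell\widehat{\mathrm{Var}}_{x,\ell}Y^\circ\le\mathbb E_xY^\circ+3\lambda_\ell\mathrm{Var}_xY^\circ+t(x).\tag{7}$$

A *history* is a sequence $\sigma$ of arms of $\mathcal X$, of length $|\sigma|\le HK$, in which no arm occurs more than $\bar\ell$ times. Its first $i$ entries assign each arm a level, namely its number of occurrences. Let $V^{\sigma,i}$ be the result of the Stage 3 backward pass at these levels. For an arm $x$ at step $h$, write $f_i=(V^{\sigma,i}_{h+1}-V^\circ_{h+1})(s')$ and define
$$Z^\sigma_{x,\ell}=\max_{0\le i\le|\sigma|}\ \lambda2^\ell m(x)\Big[\widehat{\mathbb E}_{x,\ell}f_i+\lambda\widehat{\mathrm{Var}}_{x,\ell}f_i-\mathbb E_xf_i-3\lambda\mathrm{Var}_xf_i\Big].$$

**Lemma B.3 (Weighted union bound).** *With probability at least $1-6e^{-\iota}$, every history $\sigma$ satisfies*
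$$\sum_{x\in\mathcal X}\sum_{\ell\le\bar\ell}(Z^\sigma_{x,\ell}-\iota)_+\le(|\sigma|+1)\iota.\tag{8}$$

*Proof.* Fix $\sigma$. The functions $V^{\sigma,i}_{h+1}$ depend only on batches at steps after $h$. Given those batches, the variables $Z^\sigma_{x,\ell}$ at step $h$ are independent. By Lemma A.1(i), each $e^{Z^\sigma_{x,\ell}}$ has conditional mean at most $|\sigma|+1\le2HK$. So $e^{(Z^\sigma_{x,\ell}-\iota)_+}$ has conditional mean at most $1+2HKe^{-\iota}$.

There are at most $HK^2$ pairs $(x,\ell)$. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\sum_{x,\ell}(Z^\sigma_{x,\ell}-\iota)_+\Big)\le\exp(2H^2K^3e^{-\iota})\le e.$$
Hence (8) fails for $\sigma$ with probability at most $e^{1-(|\sigma|+1)\iota}$. There are at most $(HK)^j$ histories of length $j$, and $HKe^{-\iota}\le1/2$. Summing over $j$ proves the lemma. ∎

Let $\mathcal E$ be the event that the conclusion of Lemma B.1 and (6)–(8) all hold. Then $\Pr(\mathcal E^c)\le11HSK^2e^{-\iota}\le2/(H^2K)$. We write $V^k,Q^k,Y^k$ for the quantities computed in episode $k$.

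**Lemma B.4 (Optimism).** *On $\mathcal E$, $V_h^k\ge V_h^\circ$ for all $h$ and all $k>2n$.*

*Proof.* On $[0,H]^N$, the map $Y\mapsto\widehat{\mathbb E}Y+\frac12\lambda_\ell\widehat{\mathrm{Var}}\,Y$ has partial derivatives $(1+\lambda_\ell(Y_j-\widehat{\mathbb E}Y))/N\ge0$. So $V^k_{h+1}\ge V^\circ_{h+1}$ and (6) imply $Q^k(x)\ge\mathbb E_xY^\circ-22t(x)$ at step $h$. The claim follows by backward induction. ∎

### B.2 Proof of the main theorem

Let $\sum'$ denote the sum over all recorded steps $(k,h)$ of Stage 3. At such a step, $x$ is the arm played, $\ell$ is its level, and $t=t(x)$. Put $f_h^k=V_h^k-V_h^\circ$ and
$$\xi_1=\sum{}'\big[\mathbb E_xY^k-r_h-V^k_{h+1}(s_{h+1})\big],\qquad\xi_2=\sum{}'\big[\mathbb E_x(f^k_{h+1})^2-f^k_{h+1}(s_{h+1})^2\big].$$
Both are sums of martingale differences, so they have mean zero.

**One-step bounds.** Work on $\mathcal E$, and let $\sigma$ list the promotions of the run in order. Every $V^k$ equals $V^{\sigma,i}$ for some $i$. At a recorded step, define
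$$\omega=\mathrm{Var}_xf^k_{h+1},\qquad b=3\lambda_\ell\mathrm{Var}_xY^\circ+\frac{(Z^\sigma_{x,\ell}-\iota)_+}{\lambda2^\ell m(x)}.$$
Since $Y^k=Y^\circ+f^k_{h+1}$ and $\lambda_\ell\le\lambda$, inequality (7) and the definition of $Z^\sigma_{x,\ell}$ give
$$\begin{aligned}Q^k(x)+14t&\le\big[\widehat{\mathbb E}_{x,\ell}Y^\circ+\lambda_\ell\widehat{\mathrm{Var}}_{x,\ell}Y^\circ\big]+\big[\widehat{\mathbb E}_{x,\ell}f^k_{h+1}+\lambda\widehat{\mathrm{Var}}_{x,\ell}f^k_{h+1}\big]\\&\le\mathbb E_xY^k+2t+b+3\lambda\omega.\end{aligned}$$
At a recorded step we have $V_h^k(s_h)\le Q^k(x)$ and $V_h^\circ(s_h)\ge\mathbb E_xY^\circ-22t$. Therefore
$$V_h^k(s_h)\le\mathbb E_xY^k-12t+b+3\lambda\omega,\tag{9}$$
$$f_h^k(s_h)\le\mathbb E_xf^k_{h+1}+10t+b+3\lambda\omega.\tag{10}$$

**Variance of the error.** By Lemma B.4, $f^k$ takes values in $[0,H]$. So (10) and $6H\lambda=1/2$ give
$$f_h^k(s_h)^2-(\mathbb E_xf^k_{h+1})^2\le2H(10t+b)+\omega/2.$$
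Hence $\omega/2\le\mathbb E_x(f^k_{h+1})^2-f_h^k(s_h)^2+2H(10t+b)$. At the state where recording stops we have $V^k=0$, and thus $f^k=0$. Telescoping within each episode yields
$$3\lambda\sum{}'\omega\le6\lambda\xi_2+\sum{}'(10t+b).\tag{11}$$
Let $G_k$ be the return of episode $k$. Summing (9), dropping the nonnegative unrecorded rewards, and applying (11),
$$\sum_{k>2n}\big(V_1^k(s_1)-G_k\big)\le\xi_1+6\lambda\xi_2+2\sum{}'(b-t).\tag{12}$$

**Cancelling the union bound.** An arm $x$ is recorded at most $2^{\ell+1}m(x)$ times while at level $\ell$. So (8) gives
$$\sum{}'b\le6\lambda(\bar\ell+1)\sum_{x\in\mathcal X}m(x)\mathrm{Var}_xY^\circ+\frac{2(|\sigma|+1)\iota}{\lambda}.$$
Each promotion of $x$ uses at least $2m(x)$ recorded steps. Hence $|\sigma|\le\sum'1/(2m(x))$, which says that $2|\sigma|\iota/\lambda\le\sum't$. By Lemma B.2(b),
$$\sum{}'(b-t)\le c(\iota Hn+\iota^2H^2S).\tag{13}$$

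**Conclusion.** Let $X=\sum_{k>2n}(V^\pi-G_k)-\xi_1-6\lambda\xi_2$, so that $\mathrm{Reg}(\pi)\le2Hn+\mathbb EX$. On $\mathcal E$, Lemmas B.2(a) and B.4 together with (12) and (13) bound $X$ by the right side of (1). We always have $X\le3H^2K$, so $\mathcal E^c$ contributes at most $6$ to $\mathbb EX$. This proves (1).

For deterministic $\pi_\star$ and $\nu=\mu$, the sum in (1) has at most $HS$ nonzero terms, each at most $\iota C/n$. This proves (2). For the last claim, if $\lceil\sqrt{HSCK}\rceil>K/2$, the trivial bound $\mathrm{Reg}\le HK$ suffices. Otherwise, combine it with (2), using $\min\{HK,\iota^2H^2S\}\le\iota\sqrt{H^3SK}$. ∎

## Appendix C. Proof of Theorem 2

**Construction of hard instances.** Let $H_0=\lfloor H/3\rfloor$ and $I=H_0(S-4)\ge HS/20$. The states are a waiting state $s_1$, absorbing states $s_o,s_g,s_b$, and $S-4$ bandit states. A *context* is a bandit state paired with a step in $\{3,\dots,H_0+2\}$, so there are $I$ contexts. The parameters are an integer $2\le B\le A$, a gap $\tau\in(0,1/4]$, a reward $v\in[0,1]$, and $\gamma\in\{1/2,1\}$.

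- At step 1, action 2 *stays out* and leads to $s_o$. Every other action *enters* and remains at $s_1$.
- After entering, transitions that do not depend on the action lead from $s_1$ to exactly one context, chosen uniformly.
- At a context, an action leads to $s_g$ with probability $1/2+\tau$ if it is *special* and $1/2$ if not. Otherwise it leads to $s_b$. Only actions in $[B]=\{1,\dots,B\}$ can be special.
- In each of the last $H_0$ steps, $s_g$ pays $1$ and $s_o$ pays $v$. All other rewards are zero.

The reference $\mu$ enters with probability $\gamma$, using action 1. It is uniform on $[B]$ at contexts and plays action 1 elsewhere.

Suppose entering is optimal. Take the optimal policy that plays a best action of $[B]$ at each context and action 1 elsewhere. Its visitation ratio is $B/\gamma$ at contexts and at most $1.5/\gamma$ elsewhere, so the instance lies in $\mathcal M_{B/\gamma}$. If instead staying out is optimal and $\gamma=1/2$, the instance lies in $\mathcal M_2$.

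Let $\mathrm{kl}=\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\tau))=-\frac12\log(1-4\tau^2)\le3\tau^2$.

**Lemma C.1.** *Let $v=0$ and $\tau=\min\{1/4,\sqrt{IB/(24T)}\}$. Give each context one special action, chosen uniformly and independently. Then any policy $\hat\pi$ computed from at most $T$ episodes has average suboptimality at least $H_0\tau/4$.*

*Proof.* Fix a context $i$ and the special actions of all other contexts. Let $P_a$ be the law of the run when $a$ is special at $i$, and $P_0$ its law when no action is. The chain rule gives $\mathrm{KL}(P_0\|P_a)=\mathrm{kl}\cdot\mathbb E_0N_{i,a}$, where $N_{i,a}$ counts the plays of $a$ at $i$. Also $\sum_a\mathbb E_0N_{i,a}\le T/I$. By the inequalities of Pinsker and Jensen,
$$\frac1B\sum_{a\le B}\mathbb E_a\hat\pi(a|i)\le\frac1B+\sqrt{\frac{3\tau^2T}{2IB}}\le\frac34.$$
Missing the special action at the visited context costs $H_0\tau$, and staying out costs more. ∎

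For (a), take $\gamma=1$, $B=\min\{\lfloor C\rfloor,A\}$ and $T=K$, and apply the lemma to each $\pi_k$.

For (b), take $\gamma=1/2$, $B=\min\{\lfloor C/2\rfloor,A\}$ and $T=\frac12\min\{K,(IBK^2)^{1/3}\}$. Each episode of $\mu$ loses at least $H_0/4$. If $\mu$ is played at least $T$ times, the regret is at least $H_0T/4$. Otherwise the lemma gives regret at least $KH_0\tau/8\ge cH_0T$.

For (c), take the MDP given by (a) with $C=A$, and replace its reference policy by $\pi_\star$. The new instance lies in $\mathcal M_1$, and the algorithm behaves identically on it. ∎

## Appendix D. Proof of Theorem 3

Use the construction of Appendix C with $\gamma=1/2$ and $B=\min\{\lfloor C/2\rfloor,A\}$. Let $L=\lceil\log_2I\rceil+7$. Since $I\ge2000$, we have $I\ge100L$.

If $B<8L^3$, then $\bar C=O(L^3)$, and the theorem follows from $R_C\ge R_2\ge c\min\{HK,\sqrt{H^3SK}\}$. We therefore assume $B\ge8L^3$.

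**Two priors.** Let $U+L\sim\mathrm{Bin}(2L,1/2)$. Under the *even* prior, each context independently draws $U$ conditioned to be even. It then makes each action of $[B]$ special independently with probability $\theta=2U^2/B$. The *odd* prior conditions on odd $U$ instead.

The $2L$-th finite difference annihilates polynomials of degree below $2L$, so $\mathbb E[(-1)^UU^{2j}]=0$ for $0\le j<L$. Thus each parity has probability $1/2$, and the moments of $\theta$ of order below $L$ agree under the two priors.

Let $\alpha_{\rm e}$ and $\alpha_{\rm o}$ be the probabilities that a context has no special action. With $w=2\Pr(U=0)\ge1/\sqrt L$, we have
$$\alpha_{\rm e}\ge w,\qquad\alpha_{\rm o}\le w\sum_{u\text{ odd}}e^{-2u^2}\le0.28\,w.$$
By Chebyshev's inequality, the realized fraction $\alpha$ of such contexts is within $0.16/\sqrt L$ of its mean with probability at least $0.9$. Call these instances *typical*.

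Entering has optimal value $H_0(1/2+\tau(1-\alpha))$. Set
$$v=\tfrac12+\tau\big(1-\tfrac12(\alpha_{\rm e}+\alpha_{\rm o})\big),\qquad\Delta=\frac{H_0\tau}{5\sqrt L}.$$
On a typical even instance, entering loses at least $\Delta$, and the instance lies in $\mathcal M_2$. On a typical odd instance, staying out loses at least $\Delta$, and the instance lies in $\mathcal M_C$.

**Lemma D.1.** *Consider an adaptive strategy that plays a single context at most $T_0=\lfloor B/(120L^2\tau^2)\rfloor$ times. The laws of its transcript under the two priors are within total variation distance $e\,2^{-L}$.*

*Proof.* Let $P_0$ be the law of the transcript when no action is special. Let $\Lambda_a$ be the likelihood ratio of the observations from action $a$, which is a product of factors $1\pm2\tau$. Given $\theta$, the transcript has density $F(\theta)$ with respect to $P_0$, where
$$F(z)=\prod_{a\le B}\big(1+z(\Lambda_a-1)\big)=\sum_jF_jz^j.$$
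Fix a complex $z$ with $|z|=\rho:=4L^2/B\le1/2$. For $y>0$ and $u=|y-1|$, put
$$\psi(y)=y-1-\log y\ge\frac{u^2}{2(1+u)},\qquad\phi(y)=1+(y-1)\,\mathrm{Re}\,z+5\rho\psi(y).$$
Every complex $\zeta$ satisfies $|1+\zeta|\le1+\mathrm{Re}\,\zeta+\min\{|\zeta|^2/2,2|\zeta|\}$. Moreover, $\min\{u^2/4,2u\}\le5\psi(y)$. Hence $|1+z(y-1)|\le\phi(y)$. Also $\phi\ge1/2$, because $u-5\psi(y)\le1$.

Under $P_0$, playing $a$ raises the conditional mean of $\phi(\Lambda_a)$ by
$$5\rho\cdot\mathrm{kl}\le30\rho\tau^2\phi(\Lambda_a),$$
and leaves the other factors unchanged. Since $\phi(1)=1$,
$$\mathbb E_0|F(z)|\le\mathbb E_0\prod_a\phi(\Lambda_a)\le(1+30\rho\tau^2)^{T_0}\le e.$$
Cauchy's integral formula now gives $\mathbb E_0|F_j|\le e\rho^{-j}$. The moments of order below $L$ agree, and $0\le\theta\le\rho/2$. So the total variation distance is at most $\frac12\sum_{j\ge L}e\,2^{-j}=e\,2^{-L}$. ∎

**From one context to all contexts.** Let $N$ be the number of episodes in which the learner enters, and let $T=\min\{IT_0/6,K/2\}$. Stop the run if it is about to exceed $T$ entries in total, or $T_0$ plays at some context.

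Switch the contexts from one prior to the other, one at a time. Lemma D.1 applies to each switch, since the other contexts can be simulated by the strategy. So the probability of never stopping changes by at most $Ie\,2^{-L}$.

The contexts of successive entries are independent and uniform. By the Chernoff bound, the probability that some context occurs more than $T_0$ times in the first $\lfloor T\rfloor$ entries is at most $I2^{-T_0}$. As $T_0\ge L$, we obtain
$$\Pr_{\rm odd}(N\le T)\ge\Pr_{\rm even}(N\le T)-(e+1)I2^{-L}\ge\Pr_{\rm even}(N\le T)-0.03.\tag{14}$$

**From testing to regret.** Choose
$$\tau=\min\Big\{\frac14,\frac{H_0IB}{28800\,L^{5/2}R_2}\Big\}.$$
Since $T_0\ge B/(240L^2\tau^2)$, this gives $R_2\le\Delta IT_0/24$. We claim that $R_C\ge\Delta K/8$. This is immediate if $R_2>\Delta K/8$, so assume otherwise. Then $R_2\le\Delta T/4$.

On a typical even instance $\Delta\,\mathbb EN\le R_2$, so $N\le T$ with probability at least $3/4$. By (14), under the odd prior the instance is typical and $N\le T$ with probability at least
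$$0.9\cdot0.75-0.03-0.1>1/2.$$
On that event the learner stays out at least $K/2$ times, so $R_C\ge\Delta K/4$. This proves the claim. Substituting $\Delta$ and $\tau$, and using $H_0^2IB\ge cH^3S\bar C$, proves the theorem. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Proposition 4

Split the actions into $A/2$ pairs, and independently choose one *good* action from each pair uniformly at random. At step 1, a good action leads to $s_g$ with probability $2/3$, and any other action does so with probability $1/3$. Otherwise the next state is $s_b$. Both states are absorbing, and $s_g$ pays $1$ per step. All other rewards are zero.

The reference is uniform at step 1 and plays action 1 afterwards. Replacing its first step by the uniform distribution on good actions gives an optimal policy with $C^\pi=2$.

In at most $\sqrt{A/2}$ episodes of $\mu$, no pair is sampled twice with probability at least $1/2$. Given such data, every action is good with posterior probability at most $2/3$. An action that is not good loses $(H-1)/3$. So the average suboptimality is at least $\frac12\cdot\frac13\cdot\frac{H-1}3$. ∎

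### E.2 Subsampling preserves visitation

**Lemma E.1.** *With probability at least $1-HSe^{-\iota}$, the policy $\nu$ in (3) satisfies $d_h^\nu(s)\ge e^{-2}d_h^\mu(s)$ for all $(h,s)$ with $d_h^\mu(s)\ge1/K$.*

*Proof.* Let $q=\iota$ and $p=1-2\beta$, and fix $(h,s)$. Let $u_i(z)$ and $\tilde u_i(z)$ be the probabilities of reaching $(h,s)$ from state $z$ at step $i$, under $\mu$ and $\nu$ respectively. We show by backward induction that
$$\|\tilde u_i(z)\|_{-q}\ge u_i(z)^{1/p},$$
where the norm is over the draws in (3). For $i=h$, both sides equal $\mathbf 1\{z=s\}$.

For $i<h$, put $y(a)=\big(\sum_{z'}\mathbb P_i(z'|z,a)u_{i+1}(z')\big)^{1/p}$ and $\bar y=\sum_a\mu_i(a|z)y(a)$. The variables $\tilde u_{i+1}$ are independent of $\nu_i$. Conditionally on $\nu_i$, apply the reverse Minkowski inequality, the induction hypothesis and Jensen's inequality. This gives
$$\|\tilde u_i(z)\|_{-q}\ge\Big\|\sum_a\nu_i(a|z)y(a)\Big\|_{-q}=\Big\|\sum_jw_j\big[(1-\beta)\bar y+\beta y(a_{i,z,j})\big]\Big\|_{-q}.$$
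By the reverse Minkowski inequality again and Lemma A.2, the right side is at least
$$\Big(\sum_a\mu_i(a|z)y(a)^p\Big)^{1/p}=u_i(z)^{1/p}.$$
This completes the induction.

Taking $i=1$, Markov's inequality gives $d_h^\nu(s)\ge e^{-1}d_h^\mu(s)^{1/p}$ except with probability $e^{-\iota}$. Since $1/p-1\le1/\iota$, we have $d_h^\mu(s)^{1/p}\ge d_h^\mu(s)/e$ whenever $d_h^\mu(s)\ge1/K$. A union bound over $(h,s)$ finishes the proof. ∎

### E.3 Proof of Theorem 5

Assume $C^\pi<\infty$, and redefine $\pi$ to equal $\mu$ at the states it never reaches. Then $\kappa_{h,s}=\max_a\pi_h(a|s)/\mu_h(a|s)$ is finite, and
$$d_h^\pi(s)\,\kappa_{h,s}\le C^\pi d_h^\mu(s).\tag{15}$$

**A deterministic comparator.** Extend each list in (3) to an infinite independent sequence drawn from $\mu_h(\cdot|s)$. Independently accept each entry $a$ with probability $\pi_h(a|s)/(\kappa_{h,s}\mu_h(a|s))$. Let $J_{h,s}$ be the first accepted index, and put $\tilde\pi_h(s)=a_{h,s,J_{h,s}}$. This construction is used only in the analysis.

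We have $\mathbb EJ_{h,s}=\kappa_{h,s}$, and the actions $\tilde\pi_h(s)\sim\pi_h(\cdot|s)$ are independent across $(h,s)$. It follows that $\mathbb EV^{\tilde\pi}=V^\pi$ and $\mathbb Ed_h^{\tilde\pi}(s)=d_h^\pi(s)$. Moreover, $d_h^{\tilde\pi}(s)$ depends only on earlier steps, so it is independent of $J_{h,s}$.

**Bounding its tolls.** On the event of Lemma E.1, every $(h,s)$ with $d_h^\mu(s)>0$ satisfies
$$\min\Big\{1,\frac{\iota}{n\,d_h^\nu(s,\tilde\pi_h(s))}\Big\}\le\frac{4e^2\iota^3J_{h,s}}{n\,d_h^\mu(s)}.\tag{16}$$
Indeed, the right side exceeds $1$ if $J_{h,s}>n$ or $d_h^\mu(s)<1/K$. Otherwise, (16) follows from Lemma E.1 and
$$\nu_h(\tilde\pi_h(s)|s)\ge\beta w_{J_{h,s}}\ge\frac1{4\iota^2J_{h,s}}.$$
States with $d_h^\mu(s)=0$ are almost surely not reached by $\tilde\pi$.

Given $\nu$, the run of Toll-VI is independent of $\tilde\pi$. We may therefore apply (1) to $\tilde\pi$, conditionally on $(\nu,\tilde\pi)$, and then average. The sum in (1) never exceeds $H$. So by (15) and (16), its expectation is at most
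$$\frac{4e^2\iota^3}{n}\sum_{h,s}\frac{d_h^\pi(s)\kappa_{h,s}}{d_h^\mu(s)}+H^2Se^{-\iota}\le\frac{4e^2\iota^3HSC^\pi}{n}+\frac1{HK}.$$
This proves the first bound. The second follows from the stated choice of $n$, exactly as at the end of Appendix B. ∎
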